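# The Lag of the Critical Values in a Sequential Selection Process with Several Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller holds integer stocks of several resources, and one unit of product $j$ consumes $b_{ij}$ units of resource $i$. Independent random requests arrive, each for one product, and the reward is concave in the number of units granted. Ikuta's basic theorems give the optimal choice when the critical values $c^1,c^2,\dots$, the opportunity costs of successive units, are increasing. We extend them to the condition $c^r\le c^{r+g}$, and determine the exact lag $g$ for every connected non-negative integer matrix $(b_{ij})$ with distinct columns.

Suppose that each resource serves at most two products, and that there are positive integers $g_j$, with greatest common divisor 1, such that $b_{ij}g_j=b_{il}g_l$ whenever products $j$ and $l$ share resource $i$. Then product $j$ always has lag $g_j$. Conversely, if requests may be for several units and their distribution may vary with time, every finite sequence with $c^r<c^{r+g_j}$ occurs, up to an additive constant. For all other matrices, every finite sequence occurs in the same sense. For example, with one resource, two group sizes always give a finite lag, while any three distinct sizes give arbitrary critical values.

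## CONTENTS

1. INTRODUCTION
2. LINEAR MODELS WITH A LAG
3. SEQUENTIAL SELECTION PROCESS : REGULARITY
4. SEQUENTIAL SELECTION PROCESS : CONVERSE
5. APPLICATIONS

REFERENCES

## 1. INTRODUCTION

A decision maker observes a random vector $\theta$, selects $r\in\{0,1,\dots,k\}$, and receives an immediate reward $x^r(\theta)$ together with a constant after-effect $z^r$. Following Ikuta [7], a partition $\{D^r\}$ of the observations according to a best action is called an optimal partition (OP), and a formula for the maximum expected reward is called a fundamental expression (FE). He treats two cases.

**CASE A** $\quad x^r(\theta)=a^r\theta$ with a scalar $\theta$.

**CASE B** $\quad x^r(\theta)=\theta_1+\dots+\theta_r$ with $\theta_1\ge\theta_2\ge\cdots$.

Put $c^r=z^{r-1}-z^r$. If $c^r$ is increasing (here and below, in the weak sense), Theorem 4 of [7] states for CASE B that

$$D^r=\{\theta_r>c^r,\ \theta_{r+1}\le c^{r+1}\},\qquad v=z^0+\sum_{r=1}^k E(\theta_r-c^r)^+, \tag{1.1}$$

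where a condition with index $0$ or $k+1$ is omitted. Theorem 2(a) of [7] is the counterpart for CASE A. In a dynamic problem the $z^r$ are values of future states, so their monotonicity hypothesis has to be verified, and [7] does this separately in each application. We weaken the hypothesis, and find exactly when the weakened form is guaranteed in the following process.

There are $d$ resources and $n$ products. A unit of product $j$ consumes the column $b_j$ of a non-negative integer matrix $B=(b_{ij})$ having no zero row or column. A state is a stock vector $s\in\mathbb Z_+^d$. Time is counted backward. At time $t$ a request $(j,k,\theta)$ is drawn from a distribution $F_t$, independently of other times. The seller grants $r\le k$ units of product $j$ and earns $x^r(\theta)$. We assume that $x^0=0$, that $x^r(\theta)$ is concave in $r$, and that $E\max_{r\le k}|x^r(\theta)|<\infty$. This includes CASE B, and CASE A with $a^0=0$, $a^r$ concave and $\theta\ge0$. With a discount factor $0<\beta\le1$, the values are $v_0=0$ and

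$$v_t(s)=E\max\{x^r(\theta)+\beta v_{t-1}(s-rb_j):\ 0\le r\le k,\ rb_j\le s\}. \tag{1.2}$$

If $kb_j\le s$, the after-effects of product $j$ are $z^r=\beta v_{t-1}(s-rb_j)$, $0\le r\le k$. We call the resulting $(c^1,\dots,c^k)$ a *critical sequence* of product $j$.

Products with equal columns are regarded as one product, so the columns are distinct. We also assume that $B$ is *connected*: the bipartite graph joining $i$ to $j$ when $b_{ij}>0$ is connected. Otherwise (1.2) splits into a sum over the components.

**DEFINITION 1**

$B$ is *balanced* if every row has at most two positive entries and there are positive integers $g_1,\dots,g_n$ such that

$$b_{ij}g_j=b_{il}g_l\quad\text{whenever } b_{ij}>0 \text{ and } b_{il}>0. \tag{1.3}$$

We normalize by $\gcd(g_1,\dots,g_n)=1$, which makes the $g_j$ unique. If $B$ is not balanced, put $g_j=\infty$ for all $j$. We call $g_j$ the *lag* of product $j$.

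**DEFINITION 2**

A sequence $(c^1,\dots,c^k)$ is *$g$-regular* if $c^r\le c^{r+g}$ for $1\le r\le k-g$. It is *strictly $g$-regular* if all these inequalities are strict. When $g\ge k$, and in particular when $g=\infty$, every sequence is strictly $g$-regular.

**THEOREM 1**

Fix $B$ as above, $\beta\in(0,1]$ and a product $j$.

(a) For all distributions $F_t$, every critical sequence of product $j$ is $g_j$-regular.

(b) For every strictly $g_j$-regular sequence $(c^1,\dots,c^k)$ there is a constant $C$ such that $(c^1+C,\dots,c^k+C)$ is a critical sequence of product $j$, for some horizon, some state and some distributions $F_t$. These distributions can be taken finitely supported, with rewards $x^r=r\theta$, $\theta\ge0$.

Part (a) is proved in section 3 and part (b) in section 4. Section 2 gives the OP and FE for $g$-regular critical values.

**COROLLARY 1**

Let $h$ be a positive integer. All critical sequences of product $j$ are $h$-regular if and only if $g_j$ is finite and divides $h$. In particular, the hypothesis behind (1.1) holds for all products and all $F_t$ if and only if every row of $B$ has either one positive entry or two equal positive entries.

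**PROOF** Sufficiency follows from (a). If $g_j$ is infinite or does not divide $h$, there is a strictly $g_j$-regular sequence of length $h+1$ with $c^1>c^{h+1}$, and (b) applies. The last assertion is the case $g_1=\dots=g_n=1$. Q.E.D.

**REMARK 1** The terminal value in (1.2) is zero and there are no holding costs, so all the irregularity in (b) is produced by demand and by the constraint $s\ge0$. The construction does use requests for several units and distributions that vary with $t$. Part (a) includes the identically distributed requests of [7]; whether (b) holds for them is not decided here. In CASE B the constant $C$ only translates the OP.

**REMARK 2** The closest earlier results are the following.

For one resource, it is known that indivisible requests of different sizes can destroy the monotonicity of $c^r$ [2], [8], [11]. For two classes sharing a resource, submodularity was used in [1]. Morton [9] proved sub- and supermodularity for dynamic models with two resources, and for static deterministic models with more. Nadar, Akan and Scheller-Wolf [10] obtained policies that are monotone along sublattices for a star-shaped assembly system.

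Comparing states through the numbers of events that separate them goes back to [13] and [6]. When all $g_j=1$, inequality (3.1) below is a case of the parallelogram inequality for the directed discrete midpoint convexity of Tamura and Tsurumi [12], and no novelty is claimed for that inequality. A similar truncation occurs for nonlinear Dirichlet forms [3]. Building new functions from given ones by sums and optimization, as in section 4, is the idea of expressibility in constraint satisfaction [4].

These works give sufficient conditions or individual counterexamples for selection problems. To my knowledge, the exact lag for every $B$ and the realization theorem (b) are new. The proofs below use no outside results.

## 2. LINEAR MODELS WITH A LAG

In this section there is a single decision, and the $x^r(\theta)$ are integrable. Write $H^r=x^r(\theta)+z^r$.

**THEOREM 2**

Let $g$ be a positive integer. Suppose that for every $\theta$

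$$H^r>H^{r-g}\ \text{ implies }\ H^{r-1}>H^{r-1-g},\qquad g<r\le k. \tag{2.1}$$

Then an OP and the FE are

$$D^r=\{H^r>H^{r-p}\text{ for }1\le p\le\min(g,r),\ \ H^r\ge H^{r+p}\text{ for }1\le p\le\min(g,k-r)\}, \tag{2.2}$$

$$v=EH^0+\sum_{r=1}^kE\Big[\min_{1\le p\le\min(g,r)}(H^r-H^{r-p})\Big]^+. \tag{2.3}$$

Condition (2.1) holds whenever $x^r(\theta)$ is concave in $r$ and $(c^r)$ is $g$-regular.

**PROOF** Suppose $H^r$ exceeds its $\min(g,r)$ immediate predecessors. Then the largest of $H^0,\dots,H^{r-1}$ is one of those predecessors. This is trivial for $r\le g$. For $r>g$, (2.1) gives $H^q>H^{q-g}$ for $g\le q\le r$, so from any earlier index we may move upward in steps of $g$ until we reach $[r-g,r-1]$.

Similarly, if $r+g\le k$ and $H^{r+g}\le H^r$, then $H^q\le H^{q-g}$ for $r+g\le q\le k$. Every term after $H^r$ is then at most one of $H^{r+1},\dots,H^{r+g}$. Hence (2.2) is the set on which $r$ is the smallest maximizer.

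By the first paragraph, the $r$-th positive part in (2.3) equals $\max_{q\le r}H^q-\max_{q<r}H^q$. Summing gives (2.3). Under the last hypothesis of the theorem, $H^r-H^{r-g}$ is decreasing in $r$, which implies (2.1). Q.E.D.

**REMARK 3** In CASE B,
$$H^r-H^{r-p}=\sum_{q=r-p+1}^r(\theta_q-c^q),$$
and $g=1$ gives (1.1). In CASE A with $a^r$ strictly increasing, put $c^{r,q}=(z^q-z^r)/(a^r-a^q)$. Then (2.1) holds if $c^{r,r-g}$ is increasing in $r$, and $D^r$ is the interval $(\max_p c^{r,r-p},\ \min_p c^{r+p,r}]$, with $p$ as in (2.2). Taking $g=1$ gives Theorem 2(a) of [7]; decreasing $a^r$ is handled by reversing the actions. For $g=k$ condition (2.1) is empty, and CASE A reduces to the known upper-envelope computation [5].

**REMARK 4** The comparisons in (2.2) cannot be shortened. Let $2\le k\le g_j$. By theorem 1(b), the after-effects can be made equal, up to an affine function of $r$, to $0$ at $r=0$, to $1$ at $r=k$, and to $-1$ in between. At the unit price that cancels the affine part, action $0$ beats every action at distance less than $k$, yet action $k$ is optimal.

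## 3. SEQUENTIAL SELECTION PROCESS : REGULARITY

Let $B$ be balanced. For $u\in\mathbb Z^n$ define $\tau(u)_j=\max(-g_j,\min(g_j,u_j))$. The $j$-th unit vector is written $\mathbf 1_j$.

**THEOREM 3**

If $s$ and $\bar s=s-Bu$ are states, then so are $s-B\tau(u)$ and $\bar s+B\tau(u)$, and for all $t$

$$v_t(s-B\tau(u))+v_t(\bar s+B\tau(u))\ge v_t(s)+v_t(\bar s). \tag{3.1}$$

**PROOF** Let $\chi$ be truncation to $[-1,1]$. Suppose row $i$ is positive at $j$ and $l$. Put $m=b_{ij}g_j=b_{il}g_l$, $\alpha=u_j/g_j$ and $\alpha'=-u_l/g_l$. Then

$$(Bu)_i=m(\alpha-\alpha'),\qquad (B\tau(u))_i=m(\chi(\alpha)-\chi(\alpha')).$$

For a row with one positive entry the same holds with $\alpha'=0$. Since $\chi$ is increasing and 1-Lipschitz, $(B\tau(u))_i$ lies between $0$ and $(Bu)_i$. Each coordinate of the two new vectors therefore lies between $s_i$ and $\bar s_i$, so they are states.

Inequality (3.1) holds for $t=0$. Assume it for $t-1$, and fix a request for product $j$. Let $r$ and $\bar r$ be optimal at $s$ and $\bar s$. The resulting states differ by $Bu'$, where $u'=u+(\bar r-r)\mathbf 1_j$. We have $\tau(u')=\tau(u)+\delta\mathbf 1_j$ for an integer $\delta$ between $0$ and $\bar r-r$. By the inductive hypothesis,

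$$s-B\tau(u)-(r+\delta)b_j\qquad\text{and}\qquad \bar s+B\tau(u)-(\bar r-\delta)b_j$$

are states, and their total value at time $t-1$ is at least $v_{t-1}(s-rb_j)+v_{t-1}(\bar s-\bar rb_j)$.

The numbers $r+\delta$ and $\bar r-\delta$ lie between $r$ and $\bar r$. They are thus feasible actions at $s-B\tau(u)$ and $\bar s+B\tau(u)$, and concavity gives $x^{r+\delta}+x^{\bar r-\delta}\ge x^r+x^{\bar r}$. Adding and taking expectations proves (3.1). Q.E.D.

**PROOF OF THEOREM 1(a)** There is nothing to prove if $g_j=\infty$. Otherwise apply (3.1) at the state $s-(r-1)b_j$ with $u=(g_j+1)\mathbf 1_j$. This gives $z^{r+g_j-1}+z^r\ge z^{r-1}+z^{r+g_j}$, that is, $c^{r+g_j}\ge c^r$. Q.E.D.

**REMARK 5** Inequality (3.1) is preserved by non-negative combinations, by pointwise limits, and by adding a fixed non-negative integer vector to the state. The first paragraph of the proof shows that it also holds for any concave function of a single stock $s_i$. Hence theorem 1(a) remains true with exogenous random deliveries, with separable concave holding or terminal rewards, and with requests modulated by an exogenous Markov chain. It also holds for any finite limit of $v_t$ as $t\to\infty$.

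## 4. SEQUENTIAL SELECTION PROCESS : CONVERSE

We first show that rare, highly priced requests can impose tests on the stocks at any chosen time. When $B$ is unbalanced, these tests isolate two states arbitrarily far apart. From this, or from a simpler argument when $B$ is balanced, we obtain a staircase function whose translates generate all the required sequences.

### 4.0 Preliminaries

(1) We may take $\beta=1$. Indeed, multiplying the prices at time $t$ by $\beta^t$ converts an undiscounted value $v_t$ into the discounted value $\beta^tv_t$, and all prices may be rescaled by a common factor.

(2) In this section a *value function* is a function $v_t$ arising from finitely supported distributions with rewards $r\theta$, $\theta\ge0$. It is non-negative, bounded and increasing in $s$. Its positive multiples are value functions. To *prefix* a period is to specify $F_{t+1}$. If a prefixed request has unit price at least $\sup v_t$, it is optimal to grant as many units as possible. We call this a *forced sale*.

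(3) Rows of $B$ may be deleted, since a resource with a sufficiently large initial stock never runs out. A row may also be divided by the greatest common divisor of its entries, and we assume this has been done. In 4.1 and 4.2 we suppose that rows have been deleted so that

$$\text{the rows are linearly independent and no column is zero.} \tag{4.1}$$

The columns need not remain distinct. The rows to be kept are chosen in 4.3 and 4.4.

(4) Put $\Lambda=B\mathbb Z^n$. Under (4.1), $\Lambda\supset N\mathbb Z^d$ for some positive integer $N$. Each coordinate $w_i$ takes all integer values on $\Lambda$.

### 4.1 Attainable functions

**DEFINITION 3**

A function $f:\Lambda\to\mathbb R$ is *attainable* if, for every finite $W\subset\Lambda$ and $\varepsilon>0$, there are a value function $v$ and $s\in\Lambda$ with $s+W\ge0$ such that $v(s+w)-f(w)$ is within $\varepsilon$ of an affine function on $W$.

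A function $h:\Lambda\to\mathbb R$ is *addable* if, for every value function $v$, finite $W\subset\Lambda$, $s\in\Lambda$ with $s+W\ge0$, and $\varepsilon>0$, there are a value function $v'$ and $s'\in\Lambda$ with $s'+W\ge0$ such that $v'(s'+w)-v(s+w)-h(w)$ is within $\varepsilon$ of an affine function on $W$.

Both classes contain $0$. Both are closed under translation by $\Lambda$, positive multiples, addition of affine functions, and pointwise limits. A sum of addable functions is addable, and an attainable function plus an addable one is attainable.

**LEMMA 1**

If $f$ is attainable, so are

(a) $\max\{f(w),f(w-b_j)\}$;

(b) every finite sum $\sum_p\lambda_pf(w-pb_j)$ with $p\in\mathbb Z$ and $\lambda_p\ge0$.

**PROOF** (a) Let $v(s+w)$ be within $\varepsilon$ of $f(w)+\ell(w)$ on $W\cup(W-b_j)$, with $\ell$ affine. Put $\theta=\ell(w)-\ell(w-b_j)$, a constant. Prefix a request for one unit of product $j$ at price $\theta^+$. The new value at $s+w$ is
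$$\max\{v(s+w),\ \theta+v(s+w-b_j)\}.$$
This is true also for $\theta<0$, because $v$ is increasing. It is within $\varepsilon$ of $\ell(w)+\max\{f(w),f(w-b_j)\}$.

(b) After translating and scaling, we may suppose that $p\ge0$ and $\sum\lambda_p=1$. Approximate $f$ on $\bigcup_p(W-pb_j)$, and prefix a period that forces a sale of $p$ units of product $j$ with probability $\lambda_p$. Q.E.D.

**LEMMA 2**

Let $b_{ij}>0$ and $b_{i'j}>0$, and write $\phi_i=\lfloor w_i/b_{ij}\rfloor$ and $\phi_{i'}=\lfloor w_{i'}/b_{i'j}\rfloor$. The following functions are addable:

(a) $\min(0,\phi_i)$;

(b) $\min(0,w_i-\kappa)$ and $\min(0,\kappa-w_i)$, for every integer $\kappa$;

(c) every function of $w_i \bmod b_{ij}$;

(d) $-|\phi_i-\phi_{i'}|$.

**PROOF** Fix $v$, $W$ and $s$ as in definition 3, and let $I$ be $\{i\}$ or $\{i,i'\}$. Take a positive integer $q$ and $s^*\in\Lambda$ such that

$$s^*+W\ge0,\qquad s^*_\mu+w_\mu\ge qb_{\mu j}\quad(\mu\notin I,\ w\in W). \tag{4.2}$$

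For $I'\subset I$ define

$$\rho_{I'}(w)=\min\big(\{q\}\cup\{\lfloor(s^*_\mu+w_\mu)/b_{\mu j}\rfloor:\mu\in I'\}\big).$$

Since $s+qb_j-s^*\in\Lambda$, for a large integer $L$ we can write

$$s':=s+L\sum_lb_l+qb_j=s^*+\sum_lm_lb_l$$

with integers $m_l\ge q\max_\mu b_{\mu j}$. We prefix three groups of periods, which therefore occur in the reverse order.

*Step 1.* Force a sale of $L$ units of each product. The resulting value function $v^{(1)}$ satisfies $v^{(1)}(s'-qb_j+w)=v(s+w)+\text{const}$ on $W$. Put $K=\sup v^{(1)}$.

*Step 2.* Prefix a request for $q$ units of product $j$ at a price $\Theta\ge K$. At any state $\xi$ the new value is

$$v^{(2)}(\xi)=\Theta\rho(\xi)+v^{(1)}(\xi-\rho(\xi)b_j),$$

where $\rho(\xi)$ is the largest feasible number of units, at most $q$.

*Step 3.* For each product $l$, prefix a period that forces a sale of $m_l$ units with probability $\eta$, and otherwise has no demand. Call the resulting value function $v'$.

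Let $J$ be the random set of products sold in step 3. From $s'+w$ all these sales are feasible, and they lead to
$$\xi=s^*+w+\sum_{l\notin J}m_lb_l.$$
Let $I(J)$ be the set of $\mu\in I$ such that $J$ contains every product using resource $\mu$. For $\mu\in I(J)$ we have $\xi_\mu=s^*_\mu+w_\mu$. For all other $\mu$ we have $\xi_\mu\ge qb_{\mu j}$, by (4.2) and the choice of the $m_l$. Hence $\rho(\xi)=\rho_{I(J)}(w)$.

The event $I(J)=I$ has probability $\eta^\nu$, where $\nu\ge1$ is the number of products using a resource in $I$. Choose $\Theta=\eta^{-\nu}$, which is at least $K$ for small $\eta$. With probability at least $1-n\eta$ the set $J$ is empty, and then $\xi-\rho(\xi)b_j=s'-qb_j+w$. Therefore, on $W$,

$$v'(s'+w)=v(s+w)+\rho_I(w)+\sum_{I'\subsetneq I}\lambda_{I'}\rho_{I'}(w)+\text{const}+R(w),\qquad |R(w)|\le n\eta K. \tag{4.3}$$

The coefficients $\lambda_{I'}$ may depend on $\eta$, but $K$ does not.

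(a) Take $I=\{i\}$ and $s^*_i=qb_{ij}$, where $q$ is a large multiple of $N$. Let the other coordinates of $s^*$ be multiples of $N$ large enough for (4.2). Then $\rho_I=q+\min(0,\phi_i)$ and $\rho_\emptyset$ is constant, so (4.3) proves (a).

(b) Write $b=b_{ij}$. By translation, $\min(0,\lfloor(w_i-\kappa)/b\rfloor)$ is addable for every integer $\kappa$. Now

$$\sum_{p=0}^{b-1}\min\Big(0,\Big\lfloor\frac{w_i-\kappa+p}{b}\Big\rfloor\Big)=\min(0,w_i-\kappa),$$

and $\min(0,\kappa-w_i)$ differs from this by an affine function.

(c) The function $\lfloor(w_i-\kappa)/b\rfloor$ is the limit of $L+\min(0,\lfloor(w_i-\kappa-Lb)/b\rfloor)$ as $L\to\infty$, so it is addable. The sum of these functions over $b$ consecutive values of $\kappa$ is affine, so the negative of each is addable too. The difference of two consecutive ones is the indicator of a residue class modulo $b$. Such indicators are thus addable with either sign, which proves (c).

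(d) Take $I=\{i,i'\}$ and $s^*_\mu=q_0b_{\mu j}$ for $\mu\in I$, where $q_0$ is a large multiple of $N$. Next take $q\ge q_0+\max_W\max(\phi_i,\phi_{i'})$. Then choose the other coordinates of $s^*$ as in (a). On $W$,
$$\rho_I=q_0+\min(\phi_i,\phi_{i'}),\qquad \rho_{\{\mu\}}=q_0+\phi_\mu.$$
By the proof of (c), all real multiples of $\phi_i$ and $\phi_{i'}$ are addable. Once $\eta$ is fixed, further periods can therefore remove the unwanted terms of (4.3), with arbitrarily small error. So $\min(\phi_i,\phi_{i'})$ is addable, and so is $2\min(\phi_i,\phi_{i'})-\phi_i-\phi_{i'}=-|\phi_i-\phi_{i'}|$. Q.E.D.

### 4.2 Definable sets

**DEFINITION 4**

A set $S\subset\Lambda$ is *definable* if it is the zero set of an attainable function with values in $\{0,-1,-2,\dots\}$. Let $\Gamma$ be the set of $y\in\Lambda$ for which $\{0,y\}$ is definable.

**LEMMA 3**

$\Lambda$ is definable. If $S$ is definable, so are its translates by $\Lambda$, the sets $S+\{0,b_j\}$, $S+\{0,-b_j\}$ and $S+\mathbb Zb_j$, and the subset of $S$ passing any one of the following tests:

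(i) $w_i$ lies in a given interval of integers;

(ii) $w_i$ lies in a given union of residue classes modulo $b_{il}$, where $b_{il}>0$;

(iii) $\lfloor w_i/b_{il}\rfloor=\lfloor w_{i'}/b_{i'l}\rfloor$, where $b_{il},b_{i'l}>0$.

**PROOF** The zero function defines $\Lambda$. Let $f$ define $S$. The sums with $\{0,\pm b_j\}$ come from lemma 1(a) and translation. The function $\sup_pf(w-pb_j)$ is a pointwise limit of attainable functions. The supremum is attained, since the values are non-positive integers, so this function defines $S+\mathbb Zb_j$. For the tests, add to $f$ functions from lemma 2(b), (c) and (d), respectively. Q.E.D.

**LEMMA 4**

We have $\Gamma=-\Gamma$ and $b_j\in\Gamma$ for all $j$. Let $y\in\Gamma$ and $e=\pm b_j$. Then $y+e\in\Gamma$ in each of the following cases.

(R1) $y_ie_i<0$ for some $i$.

(R2) Some $b_{il}>0$ divides neither $y_i$ nor $e_i$.

(R3) For some $b_{il},b_{i'l}>0$, the numbers $y_i/b_{il}$, $e_i/b_{il}$, $y_{i'}/b_{i'l}$, $e_{i'}/b_{i'l}$ are integers, and $\psi(y)=-\psi(e)\ne0$, where $\psi(w)=w_i/b_{il}-w_{i'}/b_{i'l}$.

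**PROOF** The tests $w_i=0$ define $\{0\}$, and hence $\{0,b_j\}$ is definable. Symmetry follows by translation.

The set $\{0,e,y,y+e\}$ is definable, so it suffices to find a test keeping $0$ and $y+e$ and removing $e$ and $y$. For (R1), require $w_i$ to lie between $0$ and $y_i+e_i$. For (R2), require $w_i\equiv0$ or $w_i\equiv y_i+e_i$ modulo $b_{il}$. For (R3), use test (iii). Q.E.D.

### 4.3 Unbalanced matrices

**LEMMA 5**

Suppose the original matrix $B$ is unbalanced. Rows can be deleted so that (4.1) holds and, for every $j$, each linear functional $\psi$ with $\psi(b_j)\ne0$ is unbounded on $\Gamma$.

**PROOF** We first choose a *core*. This is a linearly independent set of rows, connected through the products they use, such that the rules of lemma 4 applied to these rows alone make one of their coordinates unbounded on $\Gamma$.

*Case 1.* There are distinct products $j_1,\dots,j_m$, $m\ge2$, and rows $i_1,\dots,i_m$ with the following properties, indices being cyclic. Among these products, row $i_\nu$ is positive exactly at $j_\nu$ and $j_{\nu+1}$. Moreover $\prod_\nu\gamma_\nu\ne1$, where $\gamma_\nu=b_{i_\nu j_\nu}/b_{i_\nu j_{\nu+1}}$.

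Reversing the cycle if necessary, suppose $\prod\gamma_\nu>1$. The corresponding $m\times m$ submatrix has determinant $\prod b_{i_\nu j_\nu}\pm\prod b_{i_\nu j_{\nu+1}}\ne0$. Take these rows as the core.

Consider $y=Bu\in\Gamma$ with $u$ supported on the cycle, starting from $u=\mathbf 1_{j_1}$. If $u_{j_\nu}>0$, decrease $u_{j_{\nu+1}}$ one unit at a time as long as $y_{i_\nu}>0$. If $u_{j_\nu}<0$, increase it as long as $y_{i_\nu}<0$. Each move is allowed by (R1), and at the end $|u_{j_{\nu+1}}|\ge\gamma_\nu|u_{j_\nu}|$. Going round the cycle repeatedly makes $u$ unbounded. Since the submatrix is nonsingular, some core coordinate of $y$ is unbounded.

If every row of $B$ has at most two positive entries, case 1 applies. To see this, regard the rows with two positive entries as edges between products, and solve (1.3) along a spanning tree. Some other row violates (1.3) and closes the required cycle. We may therefore assume that some row $i$ is positive at three products, numbered $1,2,3$.

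*Case 2.* The three entries are distinct, say $b_{i1}<b_{i2}<b_{i3}$. The core is $\{i\}$. If $y\in\Gamma$ and $b_{i3}\nmid y_i$, then (R2) gives both $y+b_1\in\Gamma$ and $y+b_2\in\Gamma$. Since $b_{i1}\not\equiv b_{i2}\pmod{b_{i3}}$, at least one of these again has its $i$-th coordinate not divisible by $b_{i3}$. Starting from $y=b_1$, we make $y_i$ unbounded.

*Case 3.* Exactly two entries are equal, say $b_{i2}=b_{i3}=\alpha\ne b_{i1}$. As the columns are distinct, some row $i'$ has $b_{i'2}\ne b_{i'3}$. The core is $\{i,i'\}$.

If $b_{i1}<\alpha$, start from $y=b_1$. Subtract $b_3$ and then add $b_2$; both moves are allowed by (R1) in row $i$. If $b_{i1}>\alpha$, start from $y=b_2$. Add $b_2$ by (R2) with modulus $b_{i1}$, and then subtract $b_3$ by (R1).

In either case the two moves restore $y_i$, so they can be repeated. Each round changes $y_{i'}$ by $b_{i'2}-b_{i'3}\ne0$.

*Case 4.* We have $b_{i1}=b_{i2}=b_{i3}=\alpha$. If some row has two different positive entries at these products, it forms with row $i$ a cycle as in case 1. Suppose there is no such row. Some row $i'$ is nonconstant on the three products, and after renumbering its entries there are $(0,\alpha',\alpha')$ or $(\alpha',0,0)$ with $\alpha'>0$. Choose $i''$ with $b_{i''2}\ne b_{i''3}$. The rows $i,i',i''$ are independent, and they form the core.

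Suppose $y=b_1+p(b_2-b_3)\in\Gamma$, as is true for $p=0$. Since $y_i=\alpha$, (R1) gives $y'=y-b_3\in\Gamma$, and $y'_i=0$.

For the pattern $(0,\alpha',\alpha')$ we have $y'_{i'}=-\alpha'$, so (R1) allows us to add $b_2$. For the pattern $(\alpha',0,0)$ we have $y'_{i'}=\alpha'$. Then $\psi(w)=w_i/\alpha-w_{i'}/\alpha'$ satisfies $\psi(y')=-1$ and $\psi(b_2)=1$, so (R3) with $l=1$ allows us to add $b_2$.

Thus $p$ can be increased indefinitely, and $y_{i''}$ is unbounded.

We now enlarge the core. As long as some product uses none of the chosen rows, the connectedness of $B$ provides a row that is positive both at such a product and at a product already covered. This row is independent of the chosen ones, and we add it. The final matrix is connected and satisfies (4.1).

Suppose coordinate $i$ is unbounded on $\Gamma$, that $b_{ij}>0$, and that $\psi(b_j)\ne0$. By symmetry there are $y\in\Gamma$ with $y_i$ arbitrarily large and positive. By (R1), $y-mb_j\in\Gamma$ for $m=\lfloor y_i/b_{ij}\rfloor$. The values of $\psi$ at these two points differ by $m\psi(b_j)$, so $\psi$ is unbounded on $\Gamma$.

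In particular, every coordinate $i'$ with $b_{i'j}>0$ is unbounded. By connectedness all coordinates are unbounded, and the preceding paragraph then applies to every $j$. Q.E.D.

### 4.4 Realization of the critical values

Fix $j$ and $k\ge1$. Put $g=g_j$ if the original matrix is balanced, and $g=k$ otherwise.

**LEMMA 6**

After a suitable deletion of rows satisfying (4.1), there is an attainable $f$ such that

$$f(\sigma b_j)=\min(0,\lfloor\sigma/g\rfloor)\qquad\text{for all integers } |\sigma|\le k. \tag{4.4}$$

**PROOF** *Balanced case.* If $n=1$, keep one row and use lemma 2(a). If $n\ge2$, keep $n-1$ rows forming a spanning tree on the products. They are independent. By (1.3) and $\gcd(g_1,\dots,g_n)=1$, the integer solutions of $Bu=0$ are the integer multiples of one vector $(\pm g_1,\dots,\pm g_n)$. Hence the definable set $\sum_{l\ne j}\mathbb Zb_l$ contains $\sigma b_j$ exactly when $g$ divides $\sigma$. Let $f_0$ define this set.

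Choose $i$ with $b_{ij}>0$, and put

$$f_1(w)=gf_0(w)+\min(0,w_i)/b_{ij},\qquad f(w)=\frac1g\max_{0\le p<g}f_1(w-pb_j).$$

These are attainable by lemmas 1 and 2. At $w=\sigma b_j$, the term with $p\equiv\sigma\pmod g$ equals $\min(0,g\lfloor\sigma/g\rfloor)$. Any other term loses at least $g$ in the first summand of $f_1$ and gains at most $g-1$ in the second. This proves (4.4).

*Unbalanced case.* Keep the rows given by lemma 5. Choose a basis $\{b_l:l\in P\}$ of $\mathbb R^d$ with $j\in P$. Let $\psi$ be the coordinate of $b_j$ in this basis, and let $\Lambda_0$ be the lattice that the basis generates. Since $\Lambda_0$ has finite index in $\Lambda$, some finite box
$$Q=\Big\{\sum_{l=1}^nu_lb_l:\ u_l\in\{0,1,\dots,L\}\Big\}$$
meets every coset of $\Lambda_0$ in $\Lambda$. For $y\in\Gamma$, the set

$$S=\{0,y\}+Q+\sum_{l\in P\setminus\{j\}}\mathbb Zb_l$$

is definable by lemma 3. Its trace $\{\sigma\in\mathbb Z:\sigma b_j\in S\}$ equals

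$$\psi(Q\cap\Lambda_0)\ \cup\ \psi((y+Q)\cap\Lambda_0).$$

Both parts are non-empty. They lie within $\max_Q|\psi|$ of $0$ and of $\psi(y)$, respectively. By lemma 5 we can therefore choose $y$ so that two consecutive elements of the trace are at a distance $G\ge2k+1$.

Translate $S$ so that these elements are $1-G$ and $1$, and add the segment $\{0,1,\dots,G-2\}b_j$. The new definable set contains $\sigma b_j$ for $0<|\sigma|\le G-1$, but it does not contain $0$. After scaling we have an attainable $f_1$ with $f_1(0)=-1$ and $f_1(\sigma b_j)=0$ for $0<|\sigma|\le2k$.

By lemma 1(b), $f(w)=\sum_{p=1}^kf_1(w+pb_j)$ is attainable. At $\sigma b_j$ it equals $-1$ for $-k\le\sigma<0$ and $0$ for $0\le\sigma\le k$. This is (4.4) with $g=k$. Q.E.D.

**PROOF OF THEOREM 1(b)** The given sequence $c=(c^1,\dots,c^k)$ is strictly $g$-regular. After adding a constant we may suppose that its terms are positive.

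For $1\le p\le k$, let $u^p\in\mathbb R^k$ be the indicator vector of $\{p,p+g,p+2g,\dots\}$. These vectors form a basis. With $c^p=0$ for $p\le0$, we have

$$c=\sum_{p=1}^k(c^p-c^{p-g})\,u^p, \tag{4.5}$$

and every coefficient is positive. By (4.4), the $r$-th entry of $u^p$ is $f((p-r)b_j)-f((p-r-1)b_j)$.

Take a value function $v$ such that $v(s+w)$ is within $\varepsilon$ of $f(w)+\ell(w)$ on $\{\sigma b_j:|\sigma|\le k\}$, with $\ell$ affine. Put $C_0=\ell(b_j)-\ell(0)$ and

$$\tilde u^p_r=v(s+(p-r)b_j)-v(s+(p-r-1)b_j)-C_0.$$

Then $|\tilde u^p_r-u^p_r|\le2\varepsilon$. For small $\varepsilon$, the vectors $\tilde u^p$ still form a basis, and by (4.5) we have exactly $c=\sum_p\lambda_p\tilde u^p$ with all $\lambda_p>0$.

Put $\lambda=\sum_p\lambda_p$. Prefix a period that forces a sale of $k-p$ units of product $j$ with probability $\lambda_p/\lambda$. Then multiply all prices by $\lambda$. With $s'=s+(k-1)b_j$, the resulting value function satisfies

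$$v'(s'-rb_j)=\text{const}+\sum_p\lambda_p\,v(s+(p-1-r)b_j),\qquad0\le r\le k.$$

All the vectors occurring here are states. The critical values of product $j$ at $s'$, one period earlier, are therefore $c^r+\lambda C_0$. Restoring the deleted resources and the discount factor as in 4.0 completes the proof. Q.E.D.

## 5. APPLICATIONS

Below, "arbitrary" is meant in the sense of theorem 1(b): up to an additive constant, with requests for several units and time-dependent distributions.

### 5.1 Customer selection problem with groups [2] [8] [11]

There is one resource, and customers come in indivisible groups of distinct sizes $b_1,\dots,b_n$. A request consists of several groups of one size, any number of which may be accepted.

For $n=1$ the critical values are increasing, as in [7]. For $n=2$ the matrix is balanced, with

$$g_1=b_2/\gcd(b_1,b_2),\qquad g_2=b_1/\gcd(b_1,b_2).$$

With single customers and pairs, for example, the pairs obey (1.1). For the single customers, in CASE B, $D^r$ is given by the four inequalities

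$$\theta_r>c^r,\qquad\theta_{r-1}+\theta_r>c^{r-1}+c^r,$$
$$\theta_{r+1}\le c^{r+1},\qquad\theta_{r+1}+\theta_{r+2}\le c^{r+1}+c^{r+2},$$

where an inequality is omitted if it contains an index outside $1,\dots,k$.

For $n\ge3$ the critical sequences of every size are arbitrary. This holds even if each size divides the next, as with $1,2,4$.

### 5.2 Network booking problem [9]

Let all entries of $B$ be $0$ or $1$. If each resource serves at most two products, all lags are $1$, and (1.1) holds for every product at every time. If some resource serves three distinct products, the critical sequences of every product in the connected network are arbitrary. There is no intermediate case.

Total unimodularity of $B$ does not decide the matter. Three products that share three resources in pairs have a matrix with determinant $\pm2$, and their critical values are always increasing. Hotel stays of one, two and three nights beginning on the same day have a totally unimodular matrix, and their critical values are arbitrary.

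### 5.3 Assembly problem [10]

Let $d\ge2$. A master product $0$ uses $\alpha_i\ge1$ units of each component $i$, and an individual product $i$ uses $\gamma_i\ge1$ units of component $i$ alone. The matrix is balanced, with

$$g_0=\operatorname{lcm}_i\frac{\gamma_i}{\gcd(\alpha_i,\gamma_i)},\qquad g_i=\frac{g_0\alpha_i}{\gamma_i}.$$

Theorem 2 with these lags gives the optimal rationing rule for (1.2). By remark 5 it remains valid under exogenous deliveries and separable convex holding costs. If any further product with a new column is offered, some component serves three products, and all critical sequences become arbitrary.
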